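# Decision-Relevant Predictions under an Attention Cap: When Second Opinions Fail and Random Partitions Succeed

Claude

*Autonomous unpublished manuscript*

## Abstract

Hudson, Sosis, and Petrov elicit simple, decision-relevant partitions of outcomes by letting one agent challenge another with a refinement. Their proofs need a principal who can evaluate challenges of any size. We determine what is possible when she can never evaluate more than $K$ cells. We assume that the outcome set is finite but arbitrarily large, the prediction is given, and the principal splits probability evenly within cells. Her decision tolerates errors of size $\gamma$ on a family of events $\mathcal F$.

The second opinion and rebuttal mechanisms work for every $\gamma$, under a cap independent of the outcome set, if and only if $\mathcal F$ has uniformly bounded bracketing numbers. For one family of VC dimension two, every cap admits an instance where both agents endorse the wrong decision in every subgame perfect equilibrium.

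Finite VC dimension $d$ is nevertheless enough for a different mechanism. With $m$ conditional forecasts, checking a single agent against a random partition elicits exactly the smallest partitions that give the full-information decision, under a cap of $(C/\gamma)^m\log(2d/\gamma)$. For small $\gamma$ and $d\ge\gamma^{-2m}$, every mechanism needs a cap of $(c/\gamma)^m\log d$.

## 1 Introduction

A decision maker asks for a summary because she cannot process everything an expert knows. She then has to trust that nothing important was left out. Hudson, Sosis, and Petrov (2026), henceforth HSP, propose paying a second expert to find omissions. The first expert groups outcomes into a partition, and the second is rewarded for any refinement that changes the decision.

In equilibrium the principal reads one simple partition. That equilibrium rests on a threat, however. If the first expert misleads her, the second can answer with a refinement as fine as the outcome set itself. A principal with a hard limit on her attention cannot evaluate that answer.

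It is not obvious that short challenges are an adequate substitute, since a truthful refinement can make her beliefs worse. Suppose a software deployment has two common outcomes of probability $0.4$, one a success and one a failure. It also has 100 rare successes and 100 rare failures, each of probability $0.001$. As in HSP's example, the principal splits the probability of a cell evenly among its outcomes.

| Partition | Cell probabilities | Perceived chance of failure |
|---|---|---|
| No distinctions | $1$ | $0.50$ |
| Rare successes, everything else | $0.1,\ 0.9$ | $0.89$ |
| Failure, success | $0.5,\ 0.5$ | $0.50$ |

The first partition leaves her with the correct belief, and its refinement in the second row does not. The third partition is immune to this manipulation. But if she cares about many kinds of failure, a partition that is immune for all of them may be enormous.

This raises two questions. When do second opinions work for a principal with limited attention? When they do not, what does?

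### 1.1 Our Contribution

We answer both questions for a principal who splits probability evenly within cells, when the prediction is given and simplicity is measured by the number of cells. Her decision rule is arbitrary, except that errors of at most $\gamma$ on a family of events $\mathcal F$ do not change her full-information decision. All bounds are for the worst case over finite outcome sets, predictions, and such rules.

We first show that the attention needed by the second opinion and rebuttal mechanisms is governed by the *boundary number* of $\mathcal F$ (Theorem 3.1). This is the number of cells needed so that every event in $\mathcal F$ cuts through cells of small total probability. When the cap is well below this number, the first agent can fill the principal's attention with irrelevant distinctions. The second agent agrees, and the decision is wrong.

We then construct a random partition that gives the full-information decision with high probability (Theorem 3.3). Its size is logarithmic in the VC dimension of $\mathcal F$ and independent of the outcome set. Drawing it requires only the prediction, the margin, and a bound on that dimension. Used as a check, it makes one agent report exactly the simplest partitions that lead to the right decision (Theorem 3.4). For small margins and large dimension, its size is optimal among all mechanisms, up to a constant factor per forecast (Theorem 3.5).

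The resulting differences are large. For a fixed small margin and a fixed number of forecasts, the required caps are as follows.

| Events the principal cares about | Second opinion or rebuttal | Random partition |
|---|---|---|
| Level sets of one utility function | $O(1)$ | $O(1)$ |
| $N$ yes-or-no features | $2^{\Omega(N)}$ | $O(\log\log N)$ |
| Lines in finite planes | No cap suffices | $O(1)$ |

If the principal splits probability using an arbitrary known prior, finite VC dimension remains the exact condition for bounded attention. The cap then grows linearly with the dimension (Theorem 4.1).

### 1.2 Literature Review

HSP is the closest work, and we use its mechanisms and its two target sets. It builds on the joint scoring rules of Hudson (2025) and on attention management (Lipnowski, Mathevet, and Wei, 2020). It does not bound the size of the partitions that are reported or threatened.

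Competition before a limited judge is the idea behind debate (Irving, Christiano, and Amodei, 2018). Kovařík and Carey (2019) ask which questions a debate answers correctly. For debates that reveal features, they give examples of stalling and of a last-mover advantage. Theorem 3.1 identifies exactly the families of events for which the two partition mechanisms are exposed to such failures. Brown-Cohen et al. (2026) bound the queries of a verifier designed for the function being debated, whereas our principal is a fixed black box.

Boundaries of partitions and their link to bracketing appear in Adams and Nobel (2010), for a fixed distribution. Bounds that are uniform over distributions hold for geometric families (Matoušek, 1992; Dutta, Ghosh, and Moran, 2022) and are related to distal regularity (Chernikov and Starchenko, 2018). Finite planes are the classical obstruction (Alon, Haussler, and Welzl, 1987).

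Grouping outcomes by likelihood approximates a distribution with $O(\gamma^{-1}\log(|\Omega|/\gamma))$ cells (Batu et al., 2001). Multicalibrated partitions avoid the dependence on $|\Omega|$ for bounded functions (Casacuberta, Dwork, and Vadhan, 2024), but our likelihood ratios are unbounded.

Our rounding step is the mean-preserving rounding used for calibration by Lu, Noarov, and Roth (2026), and identity (1) below corresponds to their Lemma 3.3. We use it to control the number of cells by total probability alone. Fixing independent random choices on low-probability pieces is also used by Noarov and Roth (2026) and, for VC classes, by Okoroafor (2026).

## 2 Model

Let $\Omega$ be a finite set of outcomes and $\mathcal A$ a set of at least two actions. A prediction $\mu=(\mu_1,\dots,\mu_m)$ consists of $m$ distributions on $\Omega$, which we call forecasts. Each action has one of these as its outcome distribution, and each forecast belongs to some action. HSP take $m=|\mathcal A|$. Except in Section 3.4, the agents and the mechanism have access to $\mu$.

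When shown the cell probabilities of a partition $\Pi$, the principal forms the belief $\mu^\Pi$ given by

$$\mu_i^\Pi(\omega)=\frac{\mu_i(\pi)}{|\pi|}\qquad\text{for }\omega\in\pi\in\Pi .$$

She then chooses $D(\mu^\Pi)$, where $D:(\Delta\Omega)^m\to\mathcal A$ is her decision rule. A partition is *right* if $D(\mu^\Pi)=D(\mu)$, and *wrong* otherwise. Agents know $D$, are risk-neutral, and care only about their rewards. The mechanism learns about $D$ only by asking the principal.

Simplicity $S(\Pi)\in[0,1]$ is a strictly decreasing function of $|\Pi|$, and actions are compared by the discrete metric. Following HSP, $\Pi^{*+}$ is the set of simplest right partitions. The set $\Pi^*$ contains the simplest partitions whose refinements all give the same decision.

Under an *attention cap* $K$, the principal evaluates only partitions with at most $K$ cells, both on and off the equilibrium path. We call these partitions *admissible*. We assume $K\ge5$ throughout.

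To compare outcome sets of different sizes, fix a set $X$ of *profiles* and a family $\mathcal F$ of subsets of $X$, called *concerns*. Each outcome has a profile $\phi(\omega)\in X$, and several outcomes may share one. We identify $E\in\mathcal F$ with the event $\phi^{-1}(E)$, and write

$$\|\nu-\mu\|_{\mathcal F}=\max_i\ \sup_{E\in\mathcal F}|\nu_i(E)-\mu_i(E)| .$$

An *instance* $(\Omega,\phi,\mu,D)$ has *margin* $\gamma\in(0,1)$ if it satisfies the following condition.

**Condition 1.** $D(\nu)=D(\mu)$ whenever $\|\nu-\mu\|_{\mathcal F}\le\gamma$.

For example, consider an expected utility maximizer with utilities in $[0,1]$ whose best action leads by more than $2\gamma$. She satisfies Condition 1 with $\mathcal F$ the upper level sets of her utilities. The condition also covers nonlinear rules, such as minimizing the largest of many risks.

We use two measures of the complexity of $\mathcal F$. Its *VC dimension* is the largest size of a set $Y\subseteq X$ that is shattered, meaning that every subset of $Y$ has the form $Y\cap E$ with $E\in\mathcal F$.

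For the second, say that $E$ *crosses* a set if that set meets both $E$ and its complement. The *boundary number* $B(\varepsilon)$ is the least $k$ such that, for every finite $Y\subseteq X$ and every $\lambda\in\Delta Y$, there is a partition of $Y$ into at most $k$ cells in which each concern crosses cells of total mass at most $\varepsilon$. If there is no such $k$, then $B(\varepsilon)=\infty$.

A partition with $k$ cells yields at most $3^k$ brackets, and $k$ brackets yield a partition with at most $3^k$ cells. So $B$ is finite everywhere exactly when the bracketing numbers of $\mathcal F$ are bounded uniformly over all $(Y,\lambda)$.

The letters $c$ and $C$ denote positive absolute constants.

## 3 Mechanisms and Results

### 3.1 Second Opinions under a Cap

We keep HSP's rewards and require all reports to be admissible. Write $S_j=S(\Pi_j)$ and $D_j=D(\mu^{\Pi_j})$. Both mechanisms are zero-sum.

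In the *second opinion mechanism*, agent 1 reports $\Pi_1$ and agent 2 reports a refinement $\Pi_2$. Agent 1 receives $2S_1-S_2$, less $4$ if $D_2\ne D_1$.

In the *rebuttal mechanism*, agent 1 then reports a refinement $\Pi_3$ of $\Pi_2$. Agent 1 receives $4S_1-2S_2+S_3$, plus $4$ if $D_3=D_1\ne D_2$, and less $8$ if $D_3\neq D_1$.

**Theorem 3.1.** *In either capped mechanism, a subgame perfect equilibrium (SPE) exists, and in any SPE all reports equal $\Pi_1$.*

*(a) If $K\ge B(\gamma/m)^2$, then in every instance with margin $\gamma$, the report $\Pi_1$ is right in every SPE. Partitions in $\Pi^*$ have at most $B(\gamma/m)$ cells.*

*(b) If $\gamma<1/216$ and*

$$K<\frac{B(216\gamma)}{16\ln(1/\gamma)},$$

*then there is an instance with margin $\gamma$ in which $\Pi_1$ is wrong in every SPE. In that instance, partitions in $\Pi^*$ have more than $4K/5$ cells.*

*Consequently, for fixed $m$, every margin has a cap under which these mechanisms are always right if and only if $B(\varepsilon)<\infty$ for all $\varepsilon>0$.*

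All proofs are in Appendix A. For (b), we stack many layers of outcomes, each with the same total probability and far fewer outcomes than the one before. A small partition must mix layers. A challenger can then attach most of a cell's probability to many rare outcomes on a chosen side of a concern, as in the introduction. Every short right report can be overturned in this way. Meanwhile, a wrong report that uses four fifths of the cap leaves too little room for a correction.

**Corollary 3.2.**

*(a) Let $X=\{0,1\}^N$, with one concern for each coordinate. The VC dimension is at most $\log_2N$, and the failure in Theorem 3.1(b) occurs at margin $1/432$ for every cap $K\le 2^{N/2}/100$.*

*(b) Let $X$ be the disjoint union of the planes $\mathbb F_p^2$ over all primes $p$, with the lines as concerns. The VC dimension is two, and the failure occurs at margin $1/864$ for every cap.*

By contrast, the upper level sets of one utility function have $B(\varepsilon)=O(1/\varepsilon)$, as one sees by grouping outcomes into utility quantiles. The mechanisms therefore do work under a cap for the principal in HSP's opening example.

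The instances in (b) have very large outcome sets, and this is unavoidable. For $m=1$, every refinement of the partition into likelihood bands is right. The proof of Theorem 3.1(a) then applies once $K$ exceeds $C\gamma^{-2}\log^2(2|\Omega|/\gamma)$.

### 3.2 Random Partitions

Theorem 3.1 leaves open whether short right partitions exist in these instances. They do whenever the VC dimension is finite, and one can be drawn without knowing what the principal cares about.

**Theorem 3.3.** *Let $d\ge1$ and $\gamma,\eta\in(0,1)$. For every prediction $\mu$ on a finite set, there is a random partition $\widetilde\Pi$ that always has at most*

$$\left(\frac C\gamma\right)^{m}\log\frac{2d}{\gamma\eta}$$

*cells and whose distribution depends only on $(\mu,d,\gamma,\eta)$. For every family $\mathcal F$ of VC dimension at most $d$,*

$$\Pr\left[\|\mu^{\widetilde\Pi}-\mu\|_{\mathcal F}\le\gamma\right]\ge1-\eta .$$

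Likely outcomes are grouped into bands of similar probability. For the remaining outcomes, we round each probability randomly to a coarse grid, preserving its mean, and group outcomes by their rounded value. Each cell then gains probability from outcomes that were rounded down and loses it from those rounded up. The grid is chosen so that these effects cancel in expectation, except at its two ends. An even split within each cell therefore nearly reproduces the rounded values, and the rounding noise averages out on every concern.

Let $K_0=(C/\gamma)^m\log(2d/\gamma)$, with $C$ large enough that $K_0$ bounds the size in Theorem 3.3 for $\eta=1/4$. In the *random reference mechanism*, a single agent reports an admissible partition $\Pi$. The mechanism then draws $\widetilde\Pi$, and the principal evaluates both partitions. She takes the action $D(\mu^\Pi)$, and the agent receives

$$S(\Pi)-4\cdot\mathbf 1\left[D(\mu^\Pi)\ne D(\mu^{\widetilde\Pi})\right].$$

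**Theorem 3.4.** *Suppose that $\mathcal F$ has VC dimension at most $d$ and that $K\ge K_0$. In every instance with margin $\gamma$, the agent's optimal reports in the random reference mechanism are exactly the partitions in $\Pi^{*+}$.*

The reference is occasionally wrong, but this affects only the reward. An optimizing agent leads the principal to the right action with probability one. There is no conflict with HSP's single-agent impossibility theorem, which concerns scores that do not consult the principal on a second partition.

Theorem 3.3 also shows why rationing attention by turn does not stabilize a refinement debate. Suppose that $d$ is finite and each turn may split every cell into $b\ge\max\{2,K_0\}$ pieces. In the instance of Theorem 3.1(b), any partition with at most $4K/5$ cells can be made wrong by splitting cells in two, as the proof shows. It can be made right by applying Theorem 3.3 inside each cell. In a debate of $r$ turns with $b^r\le4K/5$, the last speaker therefore chooses the decision.

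### 3.3 The Smallest Possible Cap

**Theorem 3.5.** *Suppose that $\gamma\le1/14$ and that $\mathcal F$ shatters a set of size $d\ge\gamma^{-2m}$. If*

$$K\le\frac{\log_2d}{24\,(126\gamma)^m},$$

*then there are two instances with margin $\gamma$ that differ only in the decision rule and have different full-information decisions. The two rules agree on every prediction, true or hypothetical, over every admissible partition.*

This applies to mechanisms with any number of agents and any messages, rewards, or randomization. The two instances induce the same game, so they have the same equilibria. Each equilibrium is wrong with probability at least $1/2$ in one of them.

Together, Theorems 3.4 and 3.5 show that every margin has a cap under which some mechanism works if and only if the VC dimension is finite. For fixed $m$, small $\gamma$, and VC dimension $d\ge\gamma^{-2m}$, the optimal cap is $\Theta(\gamma^{-m}\log d)$.

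### 3.4 Eliciting the Prediction

If the agents know $\mu$ but the mechanism does not, a standard wager supplies it. Agent 1 files a full prediction $\nu$, which the principal does not read, together with an admissible partition $\Pi$. Agent 2 then has two options.

- **Pass.** The random reference mechanism is run with $\nu$ in place of $\mu$.
- **Challenge.** Agent 2 names a forecast $i$, a set $A\subseteq\Omega$, and a stake $W\geq0$. The principal takes an action with forecast $i$ and observes $\omega$. Agent 1 receives $2+W(\mathbf 1_A(\omega)-\nu_i(A))$.

Rewards are zero-sum.

**Corollary 3.6.** *Under the assumptions of Theorem 3.4, a pure Nash equilibrium exists. In every pure Nash equilibrium, $\nu=\mu$, agent 2 passes, and $\Pi\in\Pi^{*+}$.*

As in HSP's zero-sum mechanism, stakes are unbounded off the equilibrium path. Unlike that mechanism, this one needs a full prediction to be filed, and it needs a commitment to test a challenged action.

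## 4 Extensions

An even split corresponds to a uniform prior. A principal with a full-support prior $q$ would instead form the belief $\mu_i^\Pi=\sum_{\pi\in\Pi}\mu_i(\pi)\,q(\cdot\mid\pi)$. The condition for bounded attention is unchanged, although the rate is different.

**Theorem 4.1.** *Suppose that the principal uses a full-support prior known to the mechanism.*

*(a) If $\mathcal F$ has VC dimension at most $d$, where $d\ge1$, then Theorem 3.4 holds with a different random reference and $K_0=(C/\gamma)^{m+3}d$.*

*(b) If $\mathcal F$ shatters $d$ points, $\gamma\le1/4$, and $K<d/2$, then the conclusion of Theorem 3.5 holds for some prior.*

Our positive results count cells and allow a cell to be any set of outcomes. They do not guarantee that the cells are easy to describe. They also do not cover restricted report formats, such as the pixel masks and unit tests in HSP's experiments. Finding the optimal cap for such formats remains open.

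## References

- T. Adams and A. Nobel (2010). Uniform approximation and bracketing properties of VC classes. arXiv:1007.4037.
- N. Alon, D. Haussler, and E. Welzl (1987). Partitioning and geometric embedding of range spaces of finite Vapnik–Chervonenkis dimension. *SoCG*.
- T. Batu, E. Fischer, L. Fortnow, R. Kumar, R. Rubinfeld, and P. White (2001). Testing random variables for independence and identity. *FOCS*.
- J. Brown-Cohen, G. Irving, S. Marshall, I. Newman, G. Piliouras, and M. Szegedy (2026). Debate is efficient with your time. arXiv:2602.08630.
- S. Casacuberta, C. Dwork, and S. Vadhan (2024). Complexity-theoretic implications of multicalibration. arXiv:2312.17223.
- A. Chernikov and S. Starchenko (2018). Regularity lemma for distal structures. *Journal of the European Mathematical Society*.
- K. Dutta, A. Ghosh, and S. Moran (2022). Uniform brackets, containers, and combinatorial Macbeath regions. *ITCS*.
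- R. Hudson (2025). Joint scoring rules: Zero-sum competition avoids performative prediction. arXiv:2412.20732.
- R. Hudson, B. Sosis, and A. Petrov (2026). Decision-relevant predictions: Attention management with joint scoring rules. arXiv:2611.41843.
- G. Irving, P. Christiano, and D. Amodei (2018). AI safety via debate. arXiv:1805.00899.
- V. Kovařík and R. Carey (2019). (When) is truth-telling favored in AI debate? arXiv:1911.04266.
- E. Lipnowski, L. Mathevet, and D. Wei (2020). Attention management. *American Economic Review: Insights*.
- J. Lu, G. Noarov, and A. Roth (2026). Calibrated multiaccuracy: Deterministic and randomized sample complexity. arXiv:2611.03305.
- J. Matoušek (1992). Efficient partition trees. *Discrete & Computational Geometry*.
- G. Noarov and A. Roth (2026). Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557.
- P. Okoroafor (2026). The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363.
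- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.

## Appendix A: Proofs

### A.1 Proof of Theorem 3.1

In the second opinion mechanism, call an admissible partition *secure* if all its admissible refinements give the same decision as it does. In the rebuttal mechanism, call it secure if every admissible refinement has a further admissible refinement that gives the original decision. Refinements need not be strict.

**Lemma A.1.** *An SPE exists. In every SPE, $\Pi_1$ is a secure partition with the fewest cells, and all later reports equal $\Pi_1$.*

*Proof.* The games are finite and have perfect information, so an SPE exists. A secure partition exists too, since an admissible partition with no strict admissible refinement is secure.

Consider the second opinion mechanism. After a secure report, agent 2's unique best response is to repeat it, and agent 1 receives $S_1\ge0$. After an insecure report, agent 2 can hold agent 1 to at most $-2$.

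Now consider the rebuttal mechanism, and suppose that $\Pi_1$ is secure. If agent 2 repeats it, agent 1's unique best response is to repeat it again, for $3S_1\ge0$. A strict refinement with $D_2=D_1$ lets agent 1 earn $4S_1-S_2>3S_1$. A refinement with $D_2\ne D_1$ lets agent 1 earn at least $2S_1+4>3S_1$. So agent 2 repeats. After an insecure report, agent 2 can force $D_3\ne D_1$ and hold agent 1 to at most $-4$.

In both games, agent 1 therefore maximizes $S_1$ over secure partitions. ∎

**Proof of (a).** Push the average $\frac1m\sum_i\mu_i$ forward to $Y=\phi(\Omega)$. Choose a partition of $Y$ as in the definition of $B(\gamma/m)$, and let $\Sigma$ be its preimage in $\Omega$.

Let $\Pi$ refine $\Sigma$, and let $E\in\mathcal F$. On a cell of $\Sigma$ that $E$ does not cross, $\mu_i^\Pi$ and $\mu_i$ give $E$ the same mass. The crossed cells have total $\mu_i$-mass at most $\gamma$. Hence every refinement of $\Sigma$ is right. This bounds the size of partitions in $\Pi^*$ and shows that $\Sigma$ is secure.

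By Lemma A.1, $|\Pi_1|\le B(\gamma/m)$. The common refinement of $\Pi_1$ and $\Sigma$ is then admissible, and all its refinements are right. Since $\Pi_1$ is secure, it is right. ∎

**Proof of (b).** Put $\beta=24\gamma$.

*Step 1: A hard distribution.* Call a pair $(Y,\lambda)$ *hard* if, for every collection of at most $2K$ disjoint subsets of $Y$ with total mass at least $1/8$, some concern crosses members of total mass greater than $\beta$.

Suppose that no pair is hard. Starting from any $(Y,\lambda)$, remove a collection that witnesses this, condition on what remains, and repeat. Stop after $T=\lceil8\ln(1/\beta)\rceil$ rounds, or earlier if no mass remains. The remainder has mass at most $(7/8)^T\le\beta$, and we make it one cell. Each concern crosses mass at most

$$\beta\sum_{t\ge0}(7/8)^t+\beta=216\gamma .$$

There are at most $2KT+1\le16K\ln(1/\gamma)$ cells, which contradicts the assumption on $K$. So we may fix a hard pair $(Y,\lambda)$. Deleting points of mass zero preserves hardness, so assume that there are none.

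*Step 2: Overlapping sets.* Let $\lambda_1,\dots,\lambda_k$ be nonnegative measures on $Y$, with $k\le K$, $\sum_j\lambda_j\le\lambda$, and $\sum_j\lambda_j(Y)\ge1/8$. We claim that some concern $E$ satisfies

$$\sum_{j:\ E\text{ crosses }\operatorname{supp}\lambda_j}\lambda_j(Y)>\beta .$$

Set $\lambda_0=\lambda-\sum_{j\ge1}\lambda_j$. Consider the polytope of nonnegative matrices that have the same row and column sums as $(\lambda_j(y))_{0\le j\le k,\,y\in Y}$ and vanish wherever that matrix does. Take a vertex. Its support is a forest in the bipartite graph of rows and columns, since we could perturb it in both directions around any cycle.

If $t$ columns have at least two nonzero entries, counting their edges gives $2t\le t+k$, so $t\le k$. Make each of these columns a singleton. For $j\ge1$, let $A_j$ consist of the columns whose only nonzero entry is in row $j$. This gives at most $2K$ disjoint sets of total mass at least $1/8$. Singletons are never crossed, $A_j\subseteq\operatorname{supp}\lambda_j$, and $\lambda(A_j)\le\lambda_j(Y)$. The claim follows from hardness.

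*Step 3: The instance.* Let

$$n=\lceil4K/5\rceil,\qquad s=K-n,\qquad R=16K,\qquad M=256K|Y| .$$

Since $K\ge5$, we have $n/8\le s\le n/4$. For each *layer* $r\in\{1,\dots,R\}$ and each $y\in Y$, create a block $\Omega_{r,y}$ of $nM^{R-r}$ outcomes with profile $y$. Spread probability $\lambda(y)/R$ evenly over this block.

By hardness, some concern $E_0$ crosses $Y$. Choose $x_0\in Y$ with $|\mathbf 1_{E_0}(x_0)-\lambda(E_0)|\ge1/2$. Add a block $\Omega_0$ of outcomes with profile $x_0$ and probability zero. Its size is a multiple of $n$, at least $K^2/\gamma$, and at least 15 times the number of other outcomes.

All $m$ forecasts equal this distribution, which we also denote by $\mu$. Fix distinct actions $a_1,a_2$. Let $D(\nu)=a_1$ if $\|\nu-\mu\|_{\mathcal F}\le\gamma$, and $D(\nu)=a_2$ otherwise. The instance has margin $\gamma$.

*Step 4: A secure wrong partition with $n$ cells.* Divide every block equally among $n$ cells. At least $15/16$ of the outcomes in each cell lie in $\Omega_0$, so the belief about $E_0$ is off by at least $7/16$. An admissible refinement splits at most $s$ cells, whose total probability is at most $s/n\le1/4$. Its belief about $E_0$ is still off by at least $3/16>\gamma$. All admissible refinements therefore give $a_2$, and the partition is secure in both mechanisms.

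*Step 5: Every partition with at most $n$ cells has a wrong refinement with exactly $K$ cells.* Fix such a partition. For each cell $\pi$ of positive probability, let $r(\pi)$ be the largest $r$ for which layers $r,\dots,R$ carry at least three quarters of $\mu(\pi)$. Let $\pi^+$ be the part of $\pi$ in those layers. Each layer has probability $1/R$, so the part of $\pi$ in earlier layers has probability between $\mu(\pi)/4-1/R$ and $\mu(\pi)/4$.

Call $\pi\cap\Omega_{r,y}$ an *anchor* of $\pi$ if $1\le r<r(\pi)$ and it contains at least a $1/(16K)$ fraction of $\Omega_{r,y}$. The earlier pieces of $\pi$ that are not anchors have total probability at most $1/(16K)$. Let $\lambda_\pi(y)$ be the total probability of the anchors of $\pi$ with profile $y$. Then

$$\frac{\mu(\pi)}4-\frac1{8K}\le\lambda_\pi(Y)\le\frac{\mu(\pi)}4 .$$

The measures $\lambda_\pi$ satisfy the assumptions of Step 2. So there is a concern $E$ such that the cells with an anchor on each side of $E$ have $\sum\lambda_\pi(Y)>\beta$. Select the $s$ such cells with the largest $\lambda_\pi(Y)$, or all of them if there are fewer. Since $s\ge n/8$, the selected cells have total probability greater than $4\beta/8=12\gamma$.

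We have $|\pi^+|\le2n|Y|M^{R-r(\pi)}$, while each anchor of $\pi$ has size at least

$$\frac{nM^{R-r(\pi)+1}}{16K}\ge8|\pi^+| .$$

Split each selected cell in two. One piece is $\pi^+$ together with one anchor, and the other piece is the rest. If the anchor lies inside $E$, the belief assigns $E\cap\pi$ at least $\frac34\cdot\frac89\mu(\pi)=\frac23\mu(\pi)$. If it lies outside $E$, the belief assigns $E\cap\pi$ at most $\frac13\mu(\pi)$.

Using inside anchors throughout, or outside anchors throughout, gives two refinements with at most $n+s=K$ cells. Their beliefs about $E$ differ by more than $4\gamma$. One of them is therefore off by more than $2\gamma$.

Some cell of that refinement contains at least $K/\gamma$ outcomes of $\Omega_0$. Split these off as singletons until there are exactly $K$ cells. This removes at most a $\gamma$ fraction of the cell's outcomes and none of its probability, so it changes the belief about $E$ by at most $\gamma$. The resulting partition is still wrong.

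*Step 6: Conclusion.* A partition with $K$ cells has no strict admissible refinement. By Step 5, no right partition with at most $n$ cells is secure in either mechanism. By Step 4 and Lemma A.1, every SPE report is secure and has at most $n$ cells, so it is wrong. Finally, all refinements of a partition in $\Pi^*$ are right, so Step 5 shows that it has more than $n$ cells. ∎

The last sentence of Theorem 3.1 follows from (a), and from (b) with $\gamma=\varepsilon/216$ when $B(\varepsilon)=\infty$.

### A.2 Proof of Corollary 3.2

(a) A family of $N$ sets has VC dimension at most $\log_2N$. Take the uniform distribution on the cube, and a partition in which each coordinate crosses mass at most $1/2$. A cell on which $u$ coordinates are constant has mass at most $2^{-u}$, and the mass-weighted average of $u$ is at least $N/2$. The partition thus has entropy at least $N/2$ bits. Hence $B(1/2)\ge2^{N/2}$. Apply Theorem 3.1(b), using $16\ln432<100$.

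(b) Two points of a plane are shattered. Three are not, since distinct lines share at most one point.

Given $k$, take a prime $p>4k$, the uniform distribution on $\mathbb F_p^2$, and any partition into at most $k$ cells. Cells of mass at least $1/(2k)$ carry at least half the mass. Each has more than $p$ points, so any line that meets it crosses it.

Draw $u,v$ uniformly and independently from $\mathbb F_p^2$. The points $u+tv$, for $t\in\mathbb F_p$, are uniform, pairwise independent, and contained in a line. By Chebyshev's inequality, they miss a cell of mass $\alpha\ge1/(2k)$ with probability at most $1/(p\alpha)<1/2$. Some line therefore crosses mass greater than $1/4$. So $B(1/4)=\infty$, and Theorem 3.1(b) applies. ∎

### A.3 Proof of Theorem 3.3

We use one standard bound. It follows from Dudley's entropy integral and the $L^2$ covering bound for VC classes, applied to the measure with weights proportional to $r_j^2$ (Vershynin, 2018, Sections 8.1 and 8.3).

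**Fact A.2.** *Let $\mathcal F$ have VC dimension at most $d$, where $d\ge1$. For any points $x_j$, real numbers $r_j$, and independent uniform signs $\sigma_j$,*

$$\mathbb E\sup_{E\in\mathcal F}\Big|\sum_j\sigma_jr_j\mathbf 1_E(x_j)\Big|\le C\sqrt{d\sum_jr_j^2}.$$

We first treat one forecast.

**Lemma A.3.** *Let $\lambda\in\Delta\Omega$, $\varepsilon\in(0,1/2]$, and $\tau\in(0,1)$. There is a random partition $\Pi$, depending only on $(\lambda,\varepsilon,\tau)$, with at most $C\varepsilon^{-1}\log(2/\tau)$ cells. For every $\mathcal F$ of VC dimension at most $d$, it satisfies*

$$\|\lambda^\Pi-\lambda\|_{\mathcal F}\le3\varepsilon+\xi,\qquad\text{where }\xi\ge0\text{ and }\mathbb E\xi\le C\sqrt{d\tau/\varepsilon}.$$

*Proof.* Call $\omega$ *heavy* if $\lambda(\omega)>\tau$, and *light* otherwise. Group the heavy outcomes by the bands $(\tau(1+\varepsilon)^j,\tau(1+\varepsilon)^{j+1}]$. This takes $O(\varepsilon^{-1}\log(2/\tau))$ cells. On these cells $|\lambda^\Pi(\omega)-\lambda(\omega)|\le\varepsilon\lambda(\omega)$, so they contribute error at most $\varepsilon$.

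For $0\le s<t\le\tau$, define

$$\Delta(s,t)=\sum_{\omega:\ s<\lambda(\omega)<t}\frac{(\lambda(\omega)-s)(t-\lambda(\omega))}{t-s}.$$

This is continuous in $t$ and tends to zero as $t\downarrow s$. It is at most the total probability of the outcomes in the sum.

Build a grid starting from $t_0=0$. Given $t_{j-1}$, set $t_j=\tau$ and stop if $\Delta(t_{j-1},\tau)\le\varepsilon$. Otherwise, choose $t_j\in(t_{j-1},\tau)$ with $\Delta(t_{j-1},t_j)=\varepsilon$. Each step of the second kind uses up probability at least $\varepsilon$. The grid therefore ends at $t_k=\tau$, with $k+1\le1/\varepsilon+2\le2/\varepsilon$. Write $\Delta_j=\Delta(t_{j-1},t_j)$, and set $\Delta_0=\Delta_{k+1}=0$.

Independently for each light $\omega$, round $\lambda(\omega)$ to an adjacent grid point $U_\omega$ so that $\mathbb EU_\omega=\lambda(\omega)$. Values already on the grid stay fixed. The light cells are the nonempty sets $\pi_j=\{\omega:U_\omega=t_j\}$. Put

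$$Z_j=\sum_{\omega\in\pi_j}(\lambda(\omega)-t_j).$$

Both $\lambda^\Pi$ and $U$ are constant on $\pi_j$, so their $\ell_1$ distance on that cell is $|Z_j|$.

An outcome of probability $x\in(t_j,t_{j+1})$ joins $\pi_j$ with probability $(t_{j+1}-x)/(t_{j+1}-t_j)$. One of probability $x\in(t_{j-1},t_j)$ joins it with probability $(x-t_{j-1})/(t_j-t_{j-1})$. Multiplying by $x-t_j$ and summing gives

$$\mathbb EZ_j=\Delta_{j+1}-\Delta_j.\tag{1}$$

Since $\Delta_1=\dots=\Delta_{k-1}=\varepsilon$ and $0\le\Delta_k\le\varepsilon$, we get $\sum_j|\mathbb EZ_j|\le2\varepsilon$. The claimed error bound thus holds with

$$\xi=\sum_j|Z_j-\mathbb EZ_j|+\sup_{E\in\mathcal F}\Big|\sum_{\text{light }\omega\in E}(U_\omega-\lambda(\omega))\Big| .$$

By independence,

$$\sum_j\operatorname{Var}Z_j\le\sum_\omega\mathbb E(U_\omega-\lambda(\omega))^2\le\sum_\omega\mathbb EU_\omega^2\le\tau .$$

By Cauchy–Schwarz, the first term of $\xi$ has expectation at most $\sqrt{(k+1)\tau}\le\sqrt{2\tau/\varepsilon}$. By symmetrization and Fact A.2, the second has expectation at most $2C\,\mathbb E\sqrt{d\sum_\omega U_\omega^2}\le2C\sqrt{d\tau}$. ∎

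The next lemma reduces several forecasts to one. Its proof uses only that the averaging map $x\mapsto x^\Pi$ on $\mathbb R^\Omega$ is linear and does not increase the $\ell_1$ norm. It therefore holds for any prior.

**Lemma A.4.** *Let $\lambda=\frac1m\sum_i\mu_i$ and $\varepsilon\in(0,1/2]$. The support of $\lambda$ can be divided into at most $(14/\varepsilon)^{m-1}$ types $T$, with weights $w_{i,T}\ge0$ satisfying $\sum_Tw_{i,T}\le1$, so that the following holds. If each type is a union of cells of $\Pi$ and $\lambda_T=\lambda(\cdot\mid T)$, then*

$$\|\mu_i^\Pi-\mu_i\|_{\mathcal F}\le2\varepsilon+\sum_Tw_{i,T}\|\lambda_T^\Pi-\lambda_T\|_{\mathcal F}.$$

*Proof.* The type of $\omega$ is the vector $z$ with $z_i=\lfloor\mu_i(\omega)/(\varepsilon\lambda(\omega))\rfloor$. Its coordinates are nonnegative integers whose sum lies in $(m/\varepsilon-m,\ m/\varepsilon]$. There is one type if $m=1$. For $m\ge2$, the number of types is at most

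$$m\binom{\lfloor m/\varepsilon\rfloor+m-1}{m-1}\le\big(2e(2/\varepsilon+1)\big)^{m-1}\le(14/\varepsilon)^{m-1}.$$

Let $w_{i,T}=\varepsilon z_i(T)\lambda(T)$ and $h_i=\sum_Tw_{i,T}\lambda_T$. Then $0\le\mu_i-h_i\le\varepsilon\lambda$ pointwise, so the weights sum to at most one. Both $\|\mu_i-h_i\|_1$ and $\|\mu_i^\Pi-h_i^\Pi\|_1$ are at most $\varepsilon$. The triangle inequality gives the result. ∎

To prove the theorem, take $\varepsilon=\gamma/10$ and $\tau=c\eta^2\gamma^3/(m^2d)$. Apply Lemma A.3 to $\lambda_T$ on each type $T$, and put the outcomes outside the support of $\lambda$ in one cell. Then

$$\|\mu^{\widetilde\Pi}-\mu\|_{\mathcal F}\le\frac\gamma2+\sum_i\sum_Tw_{i,T}\,\xi_T .$$

The double sum has expectation at most $Cm\sqrt{d\tau/\varepsilon}$, which is at most $\eta\gamma/2$ for small enough $c$. Markov's inequality gives the probability bound. The number of cells is at most $1+(140/\gamma)^{m-1}\cdot C\gamma^{-1}\log(2/\tau)$, which has the stated form after enlarging $C$. ∎

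### A.4 Proof of Theorem 3.4

Let $p$ be the probability that $\widetilde\Pi$ is wrong. By Theorem 3.3 and Condition 1, $p\le1/4$. In particular, a right admissible partition exists, so all partitions in $\Pi^{*+}$ are admissible.

A right report has expected reward $S(\Pi)-4p\ge-1$. A wrong report has expected reward at most $1-4(1-p)\le-2$. The optimal reports are therefore the right partitions that maximize $S$. ∎

### A.5 Proof of Theorem 3.5

Let $n=\lfloor1/(7\gamma)\rfloor$ and $J=\lfloor\log_8\sqrt d\rfloor$. The assumptions give $n\ge\max\{2,1/(14\gamma)\}$, $n^m\le\sqrt d$, and $J\ge(\log_2d)/12$. Hence $9^mK\le Jn^m/2$. Define

$$V=\Big\{1+\frac{s-1/2}n:\ s=1,\dots,n\Big\}^m,\qquad Z=\tfrac32Jn^m .$$

For each $0\le j<J$ and $v\in V$, create a group of $8^j$ outcomes, each with $\mu_i(\omega)=8^{-j}v_i/Z$. Each coordinate of $V$ has mean $3/2$, so each $\mu_i$ is a distribution. There are at most $n^m8^J\le d$ outcomes. Give them distinct profiles in a shattered set, so that every event is a concern.

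Let $\nu$ be the belief induced by any prediction on an admissible partition. The vector $(Z\nu_i(\omega))_i$ takes at most $K$ values $y$. Say that $y$ *covers* the group $(j,v)$ if $\|8^jy-v\|_1<m/n$.

Covering implies $m/2<8^j\|y\|_1<5m/2$, so each $y$ covers groups for at most one value of $j$. For that $j$, the cubes of side $1/n$ centered at the covered points $v$ have disjoint interiors. They lie in an $\ell_1$ ball of radius $3m/(2n)$. Comparing volumes shows that $y$ covers at most $(3m)^m/m!\le9^m$ groups.

At least half the groups are therefore uncovered, and

$$\sum_i\|\nu_i-\mu_i\|_1\ge\frac{Jn^m}2\cdot\frac m{nZ}=\frac m{3n}.$$

It follows that $\|\nu-\mu\|_{\mathcal F}\ge1/(6n)>\gamma$.

Let the first rule choose $a_1$ within distance $\gamma$ of $\mu$, and $a_2$ elsewhere. Let the second rule always choose $a_2$. Both have margin $\gamma$, and they disagree at $\mu$. Both choose $a_2$ on every prediction over an admissible partition. ∎

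### A.6 Proof of Corollary 3.6

If $\nu\ne\mu$, agent 2 can obtain an arbitrarily large expected reward. So $\nu=\mu$ in any pure equilibrium. A challenge then costs agent 2 exactly $2$ in expectation, while passing costs at most $1$, so agent 2 passes.

If $\Pi\notin\Pi^{*+}$, agent 1 can file $\mu$ with a partition in $\Pi^{*+}$. This earns $2$ in expectation if challenged. If it is not challenged, it earns strictly more than before by Theorem 3.4. Hence $\Pi\in\Pi^{*+}$.

For existence, let agent 1 file $\mu$ and a partition in $\Pi^{*+}$. Let agent 2 pass whenever $\nu=\mu$, and otherwise stake enough to hold agent 1's expected reward below $-4$. Neither agent gains by deviating. ∎

### A.7 Proof of Theorem 4.1

**Proof of (a).** We show that for one forecast $\lambda$ and any $\varepsilon\in(0,1/2]$, there is a random partition with $O(d/\varepsilon^4)$ cells and $\mathbb E\|\lambda^\Pi-\lambda\|_{\mathcal F}=O(\varepsilon)$.

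This suffices. Use Lemma A.4 with $\varepsilon=c\gamma$, and apply the construction with accuracy $\varepsilon/m$ on each type. The partition has at most $(C/\gamma)^{m+3}d$ cells, and its largest error over the $m$ forecasts has expectation $O(\varepsilon)$. For small $c$, Markov's inequality makes it right with probability at least $3/4$. The proof of Theorem 3.4 then applies.

*Construction.* Let $n=\lceil d/\varepsilon\rceil$ and $\theta=\varepsilon^3/n\le\varepsilon^4$. Put outcomes of probability zero in one cell. Divide the others into the nonempty bands

$$L_j=\{\omega:(1+\varepsilon)^j\le\lambda(\omega)/q(\omega)<(1+\varepsilon)^{j+1}\},\qquad j\in\mathbb Z.$$

Write $w_j=\lambda(L_j)$ and $\rho_j=q(\cdot\mid L_j)$. Since $\|\sum_jw_j\rho_j-\lambda\|_1\le\varepsilon$, it is enough to approximate $\sum_jw_j\rho_j$. Each band with $w_j>\theta$ becomes its own cell and contributes its term exactly.

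Order the other bands by increasing $j$. Cut them into consecutive blocks $G_1,\dots,G_s$ with masses in $[\varepsilon,\varepsilon+\theta]$, and a remainder of mass less than $\varepsilon$. Here $s\le1/\varepsilon$. For each $r<s$, draw $n$ bands independently from $G_r$, with probabilities proportional to $w_j$. Call these *anchors*.

For each $r<s$, the bands of $G_{r+1}$ that are not anchors have total mass in $[\varepsilon-n\theta,\varepsilon+\theta]$. Each has mass at most $\theta$, so they can be divided into $n$ groups with masses within $2\theta$ of $\varepsilon/n$. Attach the $\ell$th group to the $\ell$th draw from $G_r$. Each distinct anchor, with the groups attached to it, forms a cell.

The unused bands have mass at most $3\varepsilon$ and form one last cell. In total there are at most $1/\theta+n/\varepsilon+2=O(d/\varepsilon^4)$ cells.

*Anchors dominate their cells.* Fix $r<s$, and let $J$ be the largest index in $G_r$. Call a band $j$ of $G_r$ *weak* if $w_j<2(1+\varepsilon)^{j-J}$. The weak bands have total mass at most

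$$\sum_{u\ge0}\min\{\theta,\ 2(1+\varepsilon)^{-u}\}=O\big(\theta\varepsilon^{-1}\log(2/\theta)\big)=O(\varepsilon^2).$$

Each draw is therefore weak with probability $O(\varepsilon)$. If $j$ is not weak, then

$$q(G_{r+1})\le2\varepsilon(1+\varepsilon)^{-J-1}\le\varepsilon w_j(1+\varepsilon)^{-j-1}\le\varepsilon\,q(L_j).$$

In that case, the prior conditioned on the cell anchored at $j$ is within $2\varepsilon$ of $\rho_j$ in $\ell_1$.

*Total error.* Let $H_r=\frac\varepsilon n\sum_{\ell=1}^n\rho_{j_\ell}$, where $j_1,\dots,j_n$ are the draws from $G_r$. The belief contributed by the cells anchored in $G_r$ has expected $\ell_1$ distance at most $3n\theta+O(\varepsilon^2)=O(\varepsilon^2)$ from $H_r$. Also, $\mathbb EH_r$ is within $\theta$ of $\sum_{j\in G_r}w_j\rho_j$. Summed over $r$, these errors are $O(\varepsilon)$. The last cell contributes at most $3\varepsilon$, and the unrepresented bands in $G_s$ and the remainder contribute at most $3\varepsilon$.

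It remains to bound $\sum_r(H_r-\mathbb EH_r)$, which is a sum of at most $n/\varepsilon$ independent centered terms. Symmetrize, use Jensen's inequality to replace each $\rho_{j_\ell}$ by a point drawn from it, and apply Fact A.2. This gives

$$\mathbb E\Big\|\sum_r(H_r-\mathbb EH_r)\Big\|_{\mathcal F}\le C\sqrt{d\cdot\frac n\varepsilon\cdot\frac{\varepsilon^2}{n^2}}\le C\varepsilon .\qquad∎$$

**Proof of (b).** Let $\Omega=\{1,\dots,d\}$ be shattered, let all forecasts be uniform, and let $q(\omega)\propto4^{-\omega}$. The least element of any cell has conditional prior probability at least $3/4$.

For an admissible partition, let $E$ be the set of least elements of its cells. Whatever cell probabilities are reported, the principal assigns $E$ probability at least $3/4$. Its true probability is at most $K/d<1/2$. Her belief is therefore off by more than $\gamma$, and the two rules from the proof of Theorem 3.5 give the conclusion. ∎
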